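# The Optimal Trade-off Between Storage and Error in One-Pass Tucker Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a tensor can be approximated in Tucker format from a linear sketch of a given size. For order $N$, side length $I$, and target rank $r$, put $D\asymp r^N+NIr\log N$. With $m$ measurements, the best achievable ratio between the squared error and the optimal rank-$r$ squared error is $\exp(\Theta(D/m))$. This holds when $I/r$ exceeds a constant and $m$ lies between constant multiples of $r^N+NIr$ and $\sqrt{DI^N}$. In this range, $\Theta(D/\varepsilon)$ measurements are necessary and sufficient for ratio $1+\varepsilon$. The general upper bound uses nonconvex least squares and returns a tensor of rank $2r$. A second sketch admits polynomial-time recovery and has optimal size up to an additive term independent of $I$. It also reduces fixed-rank approximation to a problem on a small core, at the cost of a factor $1+\varepsilon$.

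## 1. Introduction

Simulations and sensors often produce multiway arrays that are too large to keep. A *linear sketch* replaces such a tensor by $m$ linear measurements, chosen before the data arrive. It can be updated as the data stream by, and sketches formed on different machines can be added.

Sun, Guo, Luo, Tropp, and Udell [18] showed how to recover a Tucker approximation from such a sketch. For sketch parameters $k_n,s_n$, their main theorem states that
$$
\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2\le\Big(1+\max_n\frac{k_n}{s_n-k_n-1}\Big)\min_{\rho}\sum_{n=1}^N\Big(1+\frac{\rho_n}{k_n-\rho_n-1}\Big)\big(\tau^{(n)}_{\rho_n}\big)^2 ,
$$
where $\tau^{(n)}_\rho$ is the best rank-$\rho$ error for the mode-$n$ unfolding. With the recommended parameters, the sketch holds $(2r+1)NI+(4r+3)^N$ numbers and the output has rank $2r+1$. The squared error is within a factor $4N$ of the best at rank $r$.

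We find the best factor available for a given storage budget. Our contributions are as follows.

- We give a one-pass method with factor $\exp(O(D/m))$ (Theorem 5.1). It reaches $1+\varepsilon$ with $O((r^N+NIr\log N)/\varepsilon)$ measurements and output rank $2r$. All constants are absolute, so the factor $4^N$ disappears from the storage.
- We prove a matching lower bound for every linear sketch, with no restriction on the recovery time or the output rank (Theorem 5.2). In particular, the factor $\log N$ is necessary.
- We give a polynomial-time method with factor $1+\varepsilon$ whose sketch has the optimal leading term $O(NIr\log N/\varepsilon)$ (Theorem 5.4).
- The same sketch gives an approximation of rank at most $r$ that is within $1+\varepsilon$ of the guarantee of any offline solver applied to its core (Theorem 5.6).

The first method solves nonconvex problems, and we do not claim that it is fast. The second has an additive storage term larger than the core sketch of [18], so it matches the lower bound only for large $I$. The results are theoretical, and the constants are not optimized.

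## 2. Background and Related Work

### 2.1. Notation

Let $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ with $N\ge2$, and let $\bar I=\prod_nI_n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For $B\subseteq[N]$, the unfolding $X^{(B)}$ has its rows indexed by the modes in $B$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Given matrices $Q_n\in\mathbb R^{I_n\times k_n}$ with orthonormal columns, put $P_n=Q_nQ_n^\top$, $P_B=\bigotimes_{n\in B}P_n$, and $P=P_{[N]}$. We write $[\![\mathcal W;Q_1,\dots,Q_N]\!]=\mathcal W\times_1Q_1\cdots\times_NQ_N$.

### 2.2. Tucker Approximation

Fix $\mathbf r=(r_1,\dots,r_N)$ with $1\le r_n\le I_n$. Let $\mathsf M$ be the set of tensors of multilinear rank $\preceq\mathbf r$. It is closed and invariant under scalar multiplication. Let $\mathsf M_j$ be the set of sums of $j$ elements of $\mathsf M$. Choose $\mathcal X_\star\in\mathsf M$ nearest to $\mathcal X$, and set $\mathrm{opt}=\|\mathcal X-\mathcal X_\star\|^2$. Since $\mathrm{opt}\le\sum_n(\tau^{(n)}_{r_n})^2$ [19], a bound in terms of opt implies one in terms of tail energies.

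The parameter counts of the core and the factors are
$$
d_0=\prod_nr_n,\qquad d_n=I_nr_n,\qquad F=\sum_{n=1}^Nd_n,\qquad d=d_0+F .
$$
Our results are governed by
$$
D=\sum_{n=0}^Nd_n\log\frac{ed}{d_n},\qquad D_1=\sum_{n=1}^Nd_n\log\frac{eF}{d_n}.
$$
The difference $D-d_0-D_1$ is $d$ times the binary entropy of $d_0/d$. Hence
$$
d\le d_0+D_1\le D\le2(d_0+D_1).\tag{2.1}
$$
In the *balanced case*, $I_n=I$ and $r_n=r$, we have $D_1=NIr\log(eN)$. We also put $R=\sum_nr_n$ and $H=\sum_{b=1}^N1/b\le\log(eN)$.

As in [18], storage means the number of real measurements. The random maps are regenerated when needed and are not counted.

### 2.3. Previous Work

Haselby et al. [10] extend the approach of [18] to Kronecker and Khatri–Rao maps, again with a factor of order $N$. The error bounds for the one-pass multilinear Nyström methods [4, 5] also grow with $N$.

Song, Woodruff, and Zhong [17] and Mahankali, Woodruff, and Zhang [13] obtain factor $1+\varepsilon$ for several tensor formats by dividing the error budget among the modes. This calls for factor sketches of width at least of order $Nr/\varepsilon$. Rauhut, Schneider, and Stojanac [15] prove a restricted isometry property with distortion $\delta$ from $O(\delta^{-2}(r^N+NIr)\log N)$ Gaussian measurements. Applied at rank $2r$, it yields a guarantee for nonconvex least squares. For matrices, space bounds of order $Ir/\varepsilon$ go back to Clarkson and Woodruff [6].

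The table compares these approaches in the balanced case. Here "core" denotes a method-dependent term that is independent of $I$.

| Approach | Order of sketch size | Factor |
|---|---|---|
| Tucker sketch [18] | $NIr+(4r+3)^N$ | $4N$ |
| Dividing the budget, as in [13, 17] | at least $N^2Ir/\varepsilon$ | $1+\varepsilon$ |
| Nonconvex least squares via [15] | $(NIr+(2r)^N)\log N/\varepsilon^2$ | $1+\varepsilon$ |
| Theorems 5.1 and 5.2 (tight) | $(NIr\log N+r^N)/\varepsilon$ | $1+\varepsilon$ |
| Theorem 5.4 (polynomial time) | $NIr\log N/\varepsilon+\text{core}$ | $1+\varepsilon$ |

Several of our tools are borrowed. Algorithm 4.1 is a slight variant of Audibert's star estimator [1], and inequality (5.1) and its use follow Liang, Rakhlin, and Sridharan [11]. Zhang and Kileel [22] bound covering numbers of polynomial images. Their bound contains the logarithm of the ambient dimension, which Lemma A.1 avoids. Our lower bound uses the channel capacity method of Price and Woodruff [14].

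The weights in section 3.2 are those of the Hart–Mas-Colell potential in game theory [9]. Tensor Krylov methods also grow the factors one vector at a time [16]. Bakshi et al. [2] improve a product state by inspecting the components that leave it in exactly one mode. Appendix C.2 uses Gaussian conditioning, as in the analysis of message passing [3].

## 3. Dimension Reduction Maps

### 3.1. Gaussian Maps

A *standard Gaussian map* has independent $\mathcal N(0,1)$ entries. It acts on a tensor, or on a list of matrices, through vectorization. Appendix D states the facts about these maps that we use.

### 3.2. The Harmonic Lifting

The single-mode unfoldings count a component of the error once for every mode in which it leaves the chosen subspaces. This causes the factor $N$. To count each component equally, we use all unfoldings, with weights
$$
\mu_B=\frac1{H|B|\binom N{|B|}}=\frac1H\int_0^1p^{|B|}(1-p)^{N-|B|}\,\frac{dp}p,\qquad\emptyset\ne B\subseteq[N].\tag{3.1}
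$$
These weights sum to one. The *lifting* of $\mathcal X$ and its *compressed lifting* are the lists
$$
\mathcal X^\circ=\big(\sqrt{\mu_B}\,X^{(B)}\big)_B,\qquad x=\big(\sqrt{\mu_B}\,X^{(B)}\Omega_B\big)_B ,
$$
where the $\Omega_B$ have $\ell$ columns and independent $\mathcal N(0,1/\ell)$ entries. Let $\mathbb L$ be the Euclidean space of lists with the shape of $x$.

Let $z=(z_B)$ be a list of either shape. View $z_B$ as a tensor with the modes in $B$ and one more mode for its columns. Given $Q_1,\dots,Q_N$, define $z_\perp=((I-P_B)z_B)_B$. Define the matrix $Z_n(z)$ by placing side by side, over all $B\ni n$, the mode-$n$ unfoldings of
$$
z_B\times_n(I-P_n)\times_{j\in B\setminus\{n\}}Q_j^\top .
$$
Thus $Z_n(z)$ records the part of $z$ that leaves the chosen subspaces in mode $n$ only.

The linear map $Z_n$ vanishes on the subspace $V=\{z\in\mathbb L:z_\perp=0\}$, which has dimension $\ell(\prod_n(1+k_n)-1)$. Appending a unit vector $p\perp\operatorname{range}Q_n$ to $Q_n$ lowers $\|z_\perp\|^2$ by exactly $\|p^\top Z_n(z)\|^2$.

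## 4. Algorithms for Tucker approximation

### 4.1. Tensor compression via sketching

The *dense sketch* of size $m$ is $y=\Psi\mathcal X$, where $\sqrt m\,\Psi$ is a standard Gaussian map into $\mathbb R^m$.

The *harmonic sketch* has an accuracy parameter $0<\varepsilon\le1$. With $\delta=\varepsilon/100$ and $C$ sufficiently large, set
$$
J=\Big\lceil\frac{CRH}\delta\log\frac N\delta\Big\rceil,\quad K=\Big\lceil\Big(1+\frac{3R+J}N\Big)^N\Big\rceil,\quad\ell=\Big\lceil CK\Big(\frac{NRH}\delta\Big)^2\Big\rceil,\quad q=\ell K,
$$
$$
\theta_n^2=2I_n+\frac FR+600q^2,\quad\Theta=\sum_nr_n\theta_n^2=3F+600Rq^2,\quad m=\Big\lceil\frac{36H\Theta}\delta\Big\rceil .
$$
The sketch has three parts, formed with independent maps:

1. the factor sketches of [18], namely $X^{(n)}$ times a standard Gaussian matrix with $2r_n+1$ columns, for each $n$;
2. the vector $y=Gx$, where $G:\mathbb L\to\mathbb R^m$ is standard Gaussian;
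3. the core sketch $\Phi\mathcal X$, where $\Phi$ is standard Gaussian with $s=K+1+\lceil K/\delta^2\rceil$ rows.

Every part is linear in $\mathcal X$. The lifting $x$ is never stored.

### 4.2. Low-Rank Approximation

The first method fits a rank-$\mathbf r$ tensor and then corrects it with a second one.

> **Algorithm 4.1 (Recovery from the dense sketch).**
>
> **Given:** $y=\Psi\mathcal X$.
>
> 1. *Fit.* Let $\tilde{\mathcal X}$ minimize $\|y-\Psi\mathcal Y\|$ over $\mathcal Y\in\mathsf M$.
> 2. *Correct.* Let $\hat{\mathcal X}$ minimize $\|y-\Psi\mathcal Y\|$ over $\mathcal Y\in\{\lambda\tilde{\mathcal X}+\mathcal T:\lambda\in[0,1],\ \mathcal T\in\mathsf M\}$.
>
> **Return:** $\hat{\mathcal X}\in\mathsf M_2$, which has rank $\preceq2\mathbf r$ and is described by $2d$ numbers.

The second method starts from the subspaces of [18]. It enlarges them as long as the sketch reveals a missing direction above the noise level.

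> **Algorithm 4.2 (Recovery from the harmonic sketch).**
>
> **Given:** the factor sketches, $y=Gx$, and $\Phi\mathcal X$.
>
> 1. *Initialize.* Let $Q_n$ be an orthonormal basis for the range of the $n$th factor sketch.
> 2. *Grow the factors.* Repeat at most $J$ times:
>    - Find an orthonormal basis $u_1,\dots,u_w$ of $\operatorname{span}(y)+GV$.
>    - Form $M_n=[Z_n(G^\top u_1),\dots,Z_n(G^\top u_w)]$ for each $n$.
>    - If $\|M_n\|_2\le2\theta_n$ for all $n$, leave the loop. Otherwise take the first $n$ that fails this test, and append a top left singular vector of $M_n$ to $Q_n$.
> 3. *Recover the core.* Let $\mathcal W$ minimize $\|\Phi\mathcal X-\Phi[\![\mathcal W;Q_1,\dots,Q_N]\!]\|$.
>
> **Return:** $\hat{\mathcal X}=[\![\mathcal W;Q_1,\dots,Q_N]\!]$.

The singular vector is chosen by a fixed rule from $M_nM_n^\top$, which does not depend on the basis $u_j$. Throughout the algorithm, $\sum_nk_n\le3R+J$. The arithmetic–geometric mean inequality then gives $\prod_n(1+k_n)\le K$.

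### 4.3. Fixed-Rank Approximation

Let $\mathcal A$ be a solver that returns a tensor of rank $\preceq\mathbf r$ with squared error at most $\beta\ge1$ times the best. For example, ST-HOSVD has $\beta=N$ [19]. As in [18], we apply it to the core:
$$
\hat{\mathcal X}_{\mathbf r}=[\![\mathcal A(\mathcal W);Q_1,\dots,Q_N]\!].\tag{4.1}
$$

## 5. Guarantees

This section contains the main arguments. The more technical lemmas appear in the appendices.

### 5.1. Low-rank approximation

**Theorem 5.1 (One-pass low-rank approximation).** *Let $m\ge Cd$. For every $\mathcal X$, Algorithm 4.1 satisfies*
$$
\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2\le e^{CD/m}\,\mathrm{opt}.
$$
*For $u>0$ and $v=(D+u)/m$, with probability at least $1-e^{-u}$,*
$$
\|\mathcal X-\hat{\mathcal X}\|^2\le e^{Cv}\,\mathrm{opt},\qquad\|\mathcal X-\tilde{\mathcal X}\|^2\le e^{C(v+\sqrt v)}\,\mathrm{opt}.
$$

Only the constant in the exponent $CD/m$ can be improved. The first hypothesis below holds for the multilinear rank of every nonzero tensor.

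**Theorem 5.2 (Lower bound).** *Suppose $r_n\le\prod_{j\ne n}r_j$ and $I_n\ge Cr_n$ for all $n$, and $1\le m\le c\sqrt{D\bar I}$. Consider any random linear sketch of size $m$, drawn independently of the input, and any recovery rule $\hat{\mathcal X}$. Assume one of the following:*

- *for every $\mathcal X$, $\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2\le\alpha\,\mathrm{opt}$;*
- *for every $\mathcal X$, $\|\mathcal X-\hat{\mathcal X}\|^2\le\alpha\,\mathrm{opt}$ with probability at least $1/2$.*

*Then $\alpha\ge e^{cD/m}$.*

Together with (2.1), the two theorems give the following.

**Corollary 5.3.** *Consider the balanced case with $I\ge Cr$.*

1. *For $C\sqrt{D/\bar I}\le\varepsilon\le1$, the smallest sketch that achieves factor $1+\varepsilon$ has size $\Theta((r^N+NIr\log N)/\varepsilon)$.*
2. *Suppose $r^N\le NIr$ and $C\le\gamma\le c\sqrt{D\bar I}/d$. With storage equal to $\gamma$ times the parameter count $d$, the best factor is $N^{\Theta(1/\gamma)}$.*

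*Proof of Theorem 5.1.* We first derive a deterministic inequality. Write $f,\tilde f,\hat f$ for the images of $\mathcal X_\star,\tilde{\mathcal X},\hat{\mathcal X}$ under $\Psi$. The two minimizations give
$$
\Delta:=\|y-f\|^2-\|y-\hat f\|^2\ \ge\ \Delta_1:=\|y-\tilde f\|^2-\|y-\hat f\|^2\ \ge\ 0 .
$$
The segment from $\hat{\mathcal X}$ to $\tilde{\mathcal X}$ is feasible in step 2, so $\|\tilde f-\hat f\|^2\le\Delta_1$. The midpoint of $\tilde{\mathcal X}$ and $\mathcal X_\star$ is also feasible, so the parallelogram law gives $\|f-\tilde f\|^2\le2(\Delta+\Delta_1)$. Hence $\|f-\hat f\|^2\le9\Delta$. With $\mathcal E=\mathcal X-\mathcal X_\star$ and $\mathcal Z=\hat{\mathcal X}-\mathcal X_\star\in\mathsf M_3$, this reads
$$
\tfrac{10}9\|\Psi\mathcal Z\|^2\le2\langle\Psi\mathcal E,\Psi\mathcal Z\rangle.\tag{5.1}
$$
For $\mathcal Z=\tilde{\mathcal X}-\mathcal X_\star$, step 1 gives the same inequality with $1$ in place of $10/9$.

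Let $\mathsf S$ be the set of unit tensors in $\mathsf M_6$. Let $\mathcal E_0=\mathcal E/\|\mathcal E\|$, or $\mathcal E_0=0$ if $\mathcal E=0$. By Lemma A.1 and fact (F1), with probability at least $1-2e^{-u}$,
$$
\big|\|\Psi\mathcal Y\|-\|\mathcal Y\|\big|\le C\sqrt v\qquad\text{for all }\mathcal Y\in\mathsf S\cup(\mathcal E_0+\mathsf S)\cup\{\mathcal E_0\}.\tag{5.2}
$$

*Case 1: $v\le c_1$, a small constant.* By polarization and homogeneity, (5.2) implies that every $\mathcal Z\in\mathsf M_6$ satisfies
$$
\big|\|\Psi\mathcal Z\|^2-\|\mathcal Z\|^2\big|\le\nu\|\mathcal Z\|^2,\qquad|\langle\Psi\mathcal E,\Psi\mathcal Z\rangle-\langle\mathcal E,\mathcal Z\rangle|\le\nu\|\mathcal E\|\|\mathcal Z\|,
$$
where $\nu=C\sqrt v\le1/20$. Inserting these in (5.1),
$$
\|\mathcal E-\mathcal Z\|^2-\|\mathcal E\|^2\le2\nu\|\mathcal E\|\|\mathcal Z\|-\tfrac1{18}\|\mathcal Z\|^2\le18\nu^2\,\mathrm{opt}.
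$$
For $\tilde{\mathcal X}$, the weaker form of (5.1) gives $\|\mathcal Z\|\le3\|\mathcal E\|$. Its excess error is therefore at most $\nu\|\mathcal Z\|^2+2\nu\|\mathcal E\|\|\mathcal Z\|\le15\nu\,\mathrm{opt}$.

*Case 2: $v>c_1$.* Under (5.2), $\Psi$ stretches $\mathcal E$ and each element of $\mathsf M_6$ by at most $\Lambda=1+C\sqrt v$. Let $C_0$ be the constant in Lemma A.1, assume $m\ge2C_0d$, and put
$$
\sigma=\frac1{16\Lambda}e^{-2(C_0D+u)/m}.
$$
Take a maximal $(\sigma/\Lambda)$-separated set of unit tensors in $\mathsf M_3$. By (F2), the probability that $\Psi$ maps one of them to a vector of norm at most $2\sigma$ is at most
$$
e^{C_0D}(\Lambda/\sigma)^{m/2}(4\sigma)^m=e^{-u}.
$$
Differences of elements of $\mathsf M_3$ lie in $\mathsf M_6$. So, outside this event and under (5.2), $\|\Psi\mathcal Z\|\ge\sigma\|\mathcal Z\|$ on all of $\mathsf M_3$. Either form of (5.1) now gives $\|\mathcal Z\|\le(2\Lambda/\sigma)\|\mathcal E\|$. Both squared errors are at most $(1+2\Lambda/\sigma)^2\,\mathrm{opt}\le e^{Cv}\,\mathrm{opt}$.

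Letting $u\to\infty$ in Case 2 shows that $\Psi$ is almost surely bounded below on $\mathsf M_3$. Hence the minimizers in Algorithm 4.1 exist.

The total failure probability is at most $3e^{-u}$. Replacing $u$ by $u+\log3$ changes only the constants. Finally, integrating the tail bound gives $\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2\le e^{CD/m}(1-C/m)^{-1}\mathrm{opt}\le e^{3CD/m}\mathrm{opt}$ when $m\ge2C$. ∎

*Proof of Theorem 5.2.* Take the random tensor $\mathcal T$ and the constants $\varrho,c_2$ from Lemma B.1. Let $\mathcal E$ be independent of $\mathcal T$, with independent $\mathcal N(0,1/\bar I)$ entries. Set
$$
\mathcal X=a\mathcal T+\mathcal E,\qquad1+a^2=e^{c_2D/(10m)},\qquad a>0 .
$$
Then $\mathrm{opt}\le\|\mathcal E\|^2$. The hypotheses give $d_n\le4^{1-N}\bar I$ for $0\le n\le N$, so $D\le d\log(e(N+1))\le2\bar I$. Also $a^2\ge c_2D/(10m)$. By taking $c$ small, we may therefore make $m/\bar I$ smaller than any prescribed constant times $\min(1,a^2)$.

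Condition on the randomness of the method. We may assume that the sketching matrix $S$ has $m$ orthonormal rows. Let $\Pi$ be the orthogonal projector onto its kernel. The covariance of $S\mathcal X$ is $(1+a^2)/\bar I$ times the identity. Gaussians maximize entropy at a given covariance, so the mutual information between $\mathcal T$ and $S\mathcal X$ is at most
$$
\tfrac m2\log(1+a^2)=c_2D/20 .
$$
Since $D\ge I_1\ge C$, fact (F6) gives $\|\mathcal T-\Pi\hat{\mathcal X}/a\|>\varrho$ with probability at least $0.9$. Markov's inequality gives $\|S\mathcal T\|\le\varrho/2$ with probability at least $0.9$. Thus $\mathcal Z=\Pi(a\mathcal T-\hat{\mathcal X})$ has norm at least $a\varrho/2$ with probability at least $0.8$.

The tensor $\Pi\mathcal E$ is independent of $(\mathcal T,S\mathcal E)$, hence of $\mathcal Z$, and
$$
\|\mathcal X-\hat{\mathcal X}\|^2\ge\|\mathcal Z+\Pi\mathcal E\|^2=\|\mathcal E\|^2-\|S\mathcal E\|^2+2\langle\mathcal Z,\Pi\mathcal E\rangle+\|\mathcal Z\|^2 .
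$$
Under the first assumption, taking expectations gives $\alpha\ge1-m/\bar I+a^2\varrho^2/5$.

Under the second, note that each of the bounds $\|\mathcal E\|^2\le20$, $\|S\mathcal E\|^2\le20m/\bar I$, and $\langle\mathcal Z,\Pi\mathcal E\rangle^2\le20\|\mathcal Z\|^2/\bar I$ fails with probability at most $0.05$. So with probability at least $0.65$ we have $\|\mathcal E\|^2\le20$ and
$$
\|\mathcal X-\hat{\mathcal X}\|^2\ge\|\mathcal E\|^2+a^2\varrho^2/8-60m/\bar I .
$$
This event must intersect the event on which the method succeeds.

In both cases $\alpha\ge1+c_3a^2\ge(1+a^2)^{c_3}$ for an absolute constant $c_3\in(0,1)$. ∎

### 5.2. Polynomial-time approximation

**Theorem 5.4 (Polynomial-time one-pass approximation).** *Let $0<\varepsilon\le1$ and $r=\max_nr_n$. The harmonic sketch has size at most*
$$
\frac{CH}\varepsilon\sum_{n=1}^NI_nr_n+\Big(\frac{rH}\varepsilon\Big)^{CN}.
$$
*Sketching and Algorithm 4.2 take time polynomial in $\bar I$ and this size. The output ranks sum to at most $CRH\varepsilon^{-1}\log(N/\varepsilon)$. For every $\mathcal X$, with probability at least $0.9$,*
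$$
\|\mathcal X-\hat{\mathcal X}\|^2\le(1+\varepsilon)\,\mathrm{opt}.
$$

Time is counted in real arithmetic, with the usual cubic charge for an SVD. In the balanced case, Corollary 5.3 shows that the first term is optimal. The proof starts from an identity that explains the weights (3.1).

**Lemma 5.5 (Harmonic identity).** *For every tensor $\mathcal Y$ and all $Q_1,\dots,Q_N$,*
$$
\|\mathcal Y-P\mathcal Y\|^2=H\sum_n\|Z_n(\mathcal Y^\circ)\|^2,\qquad\|\mathcal Y^\circ_\perp\|^2\le\|\mathcal Y-P\mathcal Y\|^2\le H\|\mathcal Y^\circ_\perp\|^2.\tag{5.3}
$$
*Consequently,*
$$
\|\mathcal X-P\mathcal X_\star\|^2\le\mathrm{opt}+H\sum_nr_n\|Z_n(\mathcal X^\circ)\|_2^2.\tag{5.4}
$$

*Proof.* For $S\subseteq[N]$, obtain $\mathcal Y_S$ by applying $I-P_n$ in the modes $n\in S$ and $P_n$ in the others. These tensors are orthogonal, and those with $S\ne\emptyset$ sum to $\mathcal Y-P\mathcal Y$.

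Block $B\ni n$ contributes $\mu_B\sum_{S:S\cap B=\{n\}}\|\mathcal Y_S\|^2$ to $\|Z_n(\mathcal Y^\circ)\|^2$. By (3.1), for nonempty $S$, the coefficient of $\|\mathcal Y_S\|^2$ in the sum over $n$ is
$$
\sum_{B:|B\cap S|=1}\mu_B=\frac1H\int_0^1|S|\,p(1-p)^{|S|-1}\frac{dp}p=\frac1H .
$$
Its coefficient in $\|\mathcal Y^\circ_\perp\|^2$ is $\sum_{B:B\cap S\ne\emptyset}\mu_B\in[1/H,1]$. This proves (5.3).

The matrix $Z_n(\mathcal X_\star^\circ)$ has rank at most $r_n$. The Eckart–Young theorem therefore gives
$$
\|Z_n(\mathcal X^\circ)\|^2\le\|Z_n((\mathcal X-\mathcal X_\star)^\circ)\|^2+r_n\|Z_n(\mathcal X^\circ)\|_2^2 .
$$
Sum over $n$, multiply by $H$, and apply the identity in (5.3) to $\mathcal X$ and to $\mathcal X-\mathcal X_\star$. Adding $\|P(\mathcal X-\mathcal X_\star)\|^2$ to both sides gives (5.4). ∎

*Proof of Theorem 5.4.* The sketch has at most $3F+m+s$ entries. We have $J/N\le CrH^2/\varepsilon^2$ and $rH/\varepsilon\ge3/2$. Hence $K$, $q$, $s$, and $RHq^2/\varepsilon$ are at most $(rH/\varepsilon)^{CN}$, which gives the size bound. The rank bound follows from $\sum_nk_n\le3R+J$. The time bound holds because $\dim\mathbb L\le2^N\ell\bar I\le q\bar I$ and $J\le q$.

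Assume the conclusions of Lemmas C.1 and C.2, which hold together with probability at least $0.95$. Put $\eta=\delta\,\mathrm{opt}/(RH)$. For the final factors, put $\omega=\|\mathcal X-P\mathcal X\|^2$. We claim that
$$
\|\mathcal X-P\mathcal X_\star\|^2=\omega+\|P(\mathcal X-\mathcal X_\star)\|^2\le(1+4\delta)\,\mathrm{opt}.\tag{5.5}
$$

Suppose first that the loop ends because $\|M_n\|_2\le2\theta_n$ for all $n$. Lemma C.2 gives $\|\alpha\|\|Z_n(x)\|_2\le3\theta_n$, and hence
$$
\|Z_n(x)\|_2^2\le36\theta_n^2\|x_\perp\|^2/m .
$$
This is also true if $x_\perp=0$. By Lemma C.1, (5.3), and the choice of $m$,
$$
H\sum_nr_n\|Z_n(\mathcal X^\circ)\|_2^2\le\delta(\omega+\eta)+HR\eta\le\delta\omega+2\delta\,\mathrm{opt}.
$$
The left side of (5.4) is at least $\omega$. So (5.4) gives first $\omega\le2\,\mathrm{opt}$ and then (5.5).

Suppose instead that the loop appends $J$ vectors. When $p$ is appended in mode $n$, Lemma C.2 gives $\|\alpha\|\|p^\top Z_n(x)\|>\theta_n$. This step lowers $\|x_\perp\|^2$ by
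$$
\|p^\top Z_n(x)\|^2\ge\frac{\theta_n^2}{4m}\|x_\perp\|^2\ge\frac\delta{500RH}\|x_\perp\|^2,
$$
where we used $\theta_n^2\ge\Theta/(3R)$. Initially $\|x_\perp\|^2\le201N\,\mathrm{opt}$, by Lemma C.1 and (5.3). After $J$ steps, $\|x_\perp\|^2\le\delta\,\mathrm{opt}/H$. Therefore $\omega\le H(\|x_\perp\|^2+\eta)\le2\delta\,\mathrm{opt}$, and (5.5) holds again.

The map $\Phi$ is independent of the factors. By (F4), $\mathbb E_\Phi\|\hat{\mathcal X}-P\mathcal X\|^2\le\delta^2\omega$. So with conditional probability at least $0.99$,
$$
\zeta:=\|\hat{\mathcal X}-P\mathcal X\|\le15\delta\sqrt{\mathrm{opt}}.\tag{5.6}
$$
Finally, $\|\mathcal X-\hat{\mathcal X}\|^2=\omega+\zeta^2\le(1+4\delta+225\delta^2)\,\mathrm{opt}\le(1+\varepsilon)\,\mathrm{opt}$. ∎

### 5.3. Fixed-rank approximation

Inequality (5.5) says that the recovered subspaces contain a nearly optimal tensor of rank $\preceq\mathbf r$. Truncating the core therefore loses almost nothing beyond the loss of the solver.

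**Theorem 5.6 (Fixed-rank approximation).** *With probability at least $0.9$, the tensor (4.1), of rank $\preceq\mathbf r$, satisfies*
$$
\|\mathcal X-\hat{\mathcal X}_{\mathbf r}\|^2\le(1+\varepsilon)\beta\,\mathrm{opt}.
$$

With ST-HOSVD, this recovers the offline factor $N$ up to $1+\varepsilon$, in one pass and polynomial time. An exact solver gives factor $1+\varepsilon$ at rank $\mathbf r$. Its input has at most $K$ entries, whatever the side lengths.

*Proof.* Assume (5.5) and (5.6), and put $a=\|P(\mathcal X-\mathcal X_\star)\|\le\sqrt{\mathrm{opt}}$. The tensor $P\mathcal X_\star$ has rank $\preceq\mathbf r$ and lies in the range of $P$. Hence
$$
\|\hat{\mathcal X}-\hat{\mathcal X}_{\mathbf r}\|\le\sqrt\beta\,\|\hat{\mathcal X}-P\mathcal X_\star\|\le\sqrt\beta\,(a+\zeta).
$$
It follows that
$$
\|\mathcal X-\hat{\mathcal X}_{\mathbf r}\|^2=\omega+\|P\mathcal X-\hat{\mathcal X}_{\mathbf r}\|^2\le\omega+\beta(a+2\zeta)^2\le\beta(1+64\delta+900\delta^2)\,\mathrm{opt}.
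$$
Since $\delta=\varepsilon/100$, this is at most $(1+\varepsilon)\beta\,\mathrm{opt}$. ∎

## Appendix A. Entropy of Sums of Tucker Tensors

Treating a sum of six Tucker tensors as one of rank $6\mathbf r$ would cost a factor $6^N$. Covering the summands separately fails because they may nearly cancel. We count sign patterns instead.

**Lemma A.1.** *Let $\mathsf S$ be the set of unit tensors in $\mathsf M_6$. For $0<\nu\le1$, a $\nu$-separated subset of $\mathsf S$ with $L$ elements satisfies*
$$
\log L\le C_0\big(D+d\log(1/\nu)\big).
$$
*Consequently, $\mathbb E\sup_{\mathcal Z\in\mathsf S}|\langle\mathcal G,\mathcal Z\rangle|\le C\sqrt D$ for a standard Gaussian tensor $\mathcal G$.*

*Proof.* Let $\mathcal Z_1,\dots,\mathcal Z_L$ be $\nu$-separated, with $L\ge2$. A random hyperplane through the origin separates a given pair with probability at least $\nu/\pi$. Put $h=\lceil2\pi\nu^{-1}\log L\rceil$. By a union bound, there are tensors $\mathcal Y_1,\dots,\mathcal Y_h$ such that the sign vectors $(\operatorname{sign}\langle\mathcal Y_j,\mathcal Z_i\rangle)_{j\le h}$ are distinct and have no zero entry.

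Parametrize $\mathsf M_6$ as $\varphi(\xi)$, where $\xi\in\mathbb R^{6d}$ lists the cores and factors. Block $0$ consists of the $6d_0$ core variables, and block $n$ of the $6d_n$ variables in the mode-$n$ factors. Each monomial of $\varphi$ contains exactly one variable from each block. By homogeneity, a positive multiple of each $\mathcal Z_i$ equals $\varphi(\xi^i)$ for some $\xi^i\in(-1,1)^{6d}$.

For every variable $\xi_a$ in block $n$, substitute $\xi_a=T_{d_n}(t_a)$, where $T_k$ is the Chebyshev polynomial of degree $k$. The functions $\langle\mathcal Y_j,\varphi\rangle$ become $h$ polynomials in $t$ of degree at most $d$. Add the $6d$ polynomials $T'_{d_n}(t_a)$, and let $U$ be the set where none of these polynomials vanishes.

The zeros of $T_k'$ divide the line into $k$ open intervals, and $T_k$ takes each value in $(-1,1)$ once on each interval. So each $\xi^i$ has $\prod_{n=0}^Nd_n^{6d_n}$ preimages, lying in distinct components of $U$. Preimages of different $\xi^i$ have different sign vectors, so they also lie in distinct components. Warren's bound (F5) gives
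$$
L\prod_{n=0}^Nd_n^{6d_n}\le2\Big(4ed\Big(1+\frac h{6d}\Big)\Big)^{6d}.
$$
Taking logarithms, $\log L\le CD+6d\log(1+h/(6d))$. Since $1+\frac h{6d}\le\frac{13}\nu\big(1+\frac{\log L}{12d}\big)$, the last term is at most $6d\log(13/\nu)+\frac12\log L$. Rearranging proves the first claim.

The second follows from Dudley's entropy integral [20], because $\mathsf S=-\mathsf S$ and $\int_0^1\sqrt{D+d\log(1/\nu)}\,d\nu\le C\sqrt D$. ∎

## Appendix B. A Hard Distribution

**Lemma B.1.** *Suppose $r_n\le\prod_{j\ne n}r_j$ and $I_n\ge4r_n$ for all $n$. There are absolute constants $\varrho,c_2>0$ and a centered random unit tensor $\mathcal T\in\mathsf M$, with covariance $1/\bar I$ times the identity, such that*
$$
\mathbb P(\|\mathcal T-\mathcal Z\|\le\varrho)\le e^{-c_2D}\qquad\text{for every fixed }\mathcal Z .
$$

*Proof.* Let $\mathcal T=[\![\mathcal G;U_1,\dots,U_N]\!]$, where $\|\mathcal G\|=1$ and the $U_n\in\mathbb R^{I_n\times r_n}$ are independent, uniformly distributed orthonormal frames. Orthogonal invariance in each mode gives the stated mean and covariance. Put $c_0=1/1152$ and $\varrho^2=c_0/(8e^2)$. By (2.1), it suffices to give one choice of $\mathcal G$ with probability bound $e^{-c_0d_0}$ and another with bound $e^{-c_0D_1}$.

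*A random core.* Let $\mathcal G$ be uniform on the unit sphere. Given the factors, the event confines $\mathcal G$ to a cap $\{\langle\mathcal G,\mathcal G_0\rangle\ge\sqrt3/2\}$ with $\|\mathcal G_0\|=1$. By (F2), this cap has measure at most $e^{-3d_0/8}$.

*A fixed core.* We first show that some unit tensor $\mathcal G$ satisfies
$$
\|G^{(n)}\|_2^2\le72/r_n\qquad\text{for all }n.\tag{B.1}
$$
The condition is automatic when $r_n=1$. Suppose $N'$ modes have $r_n\ge2$. In each of them, $d_0/r_n\ge\max(r_n,2^{N'-1})$. By (F2), the corresponding unfoldings of a standard Gaussian core all have spectral norm at most $6\sqrt{d_0/r_n}$, except with probability $N'e^{-8\cdot2^{N'-1}}\le e^{-8}$. By the Paley–Zygmund inequality, its squared norm is at least $d_0/2$ with probability at least $1/12$. Normalizing an outcome with both properties gives (B.1).

We may assume that some tensor in $\mathsf M$ lies within $\varrho$ of $\mathcal Z$. Choose projectors $P_n$ of rank $r_n$ that fix this tensor. Then $\|\mathcal T-\mathcal Z\|\le\varrho$ implies $\|\mathcal T-P\mathcal T\|^2\le4\varrho^2$.

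Put $\mathcal T_n=\mathcal T\times_1P_1\cdots\times_nP_n$ and $\xi_n=\|\mathcal T_{n-1}-\mathcal T_n\|^2$, so that $\sum_n\xi_n=\|\mathcal T-P\mathcal T\|^2$. The mode-$n$ Gram matrix of $\mathcal T_{n-1}$ has the form $U_nA_nU_n^\top$, where $A_n$ depends only on $U_1,\dots,U_{n-1}$. Moreover,
$$
\|A_n\|_2\le72/r_n,\qquad\operatorname{tr}A_n=1-\sum_{j<n}\xi_j .
$$
Let $V_n$ hold the top $\lceil r_n/288\rceil$ eigenvectors of $A_n$, and set $\xi_n'=\|(I-P_n)U_nV_n\|^2/(4r_n)$.

On our event, $\operatorname{tr}A_n\ge1/2$. Eigenvalues below $1/(4r_n)$ contribute at most $1/4$ to the trace, so at least $r_n/288$ eigenvalues are at least $1/(4r_n)$. Hence $\xi_n'\le\xi_n$, and it remains to bound $\mathbb P(\sum_n\xi_n'\le4\varrho^2)$.

Given the earlier factors, $U_nV_n$ is a uniform frame. Given also its earlier columns, each column is uniform on the sphere of a subspace of dimension $I'\le I_n$. That subspace contains a subspace of dimension $a\ge I_n-2r_n\ge I_n/2$ orthogonal to $\operatorname{range}P_n$. Let $b$ be the squared norm of the column's component there. If $\psi\sim\chi^2_{I'}$ is independent of $b$, then $b\psi\sim\chi_a^2$. For $\lambda>0$, Jensen's inequality in $\psi$ gives
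$$
\mathbb Ee^{-\lambda b}\le\mathbb Ee^{-\lambda b\psi/I_n}\le(1+2\lambda/I_n)^{-I_n/4}.
$$
Apply this with $\lambda/(4r_n)$ to the columns in succession:
$$
\mathbb Ee^{-\lambda\sum_n\xi_n'}\le\prod_{n=1}^N\Big(1+\frac\lambda{2d_n}\Big)^{-c_0d_n}.
$$
With $\lambda=2e^2F$, Markov's inequality yields
$$
\mathbb P\Big(\sum_n\xi_n'\le4\varrho^2\Big)\le e^{c_0F}\prod_{n=1}^N\Big(\frac{d_n}{e^2F}\Big)^{c_0d_n}=e^{-c_0D_1}.\qquad∎
$$

## Appendix C. Probabilistic Analysis of the Harmonic Sketch

A superscript $t$ denotes the state of Algorithm 4.2 after $t$ vectors have been appended.

### C.1. Error from Compressing the Lifting

**Lemma C.1.** *Let $\eta=\delta\,\mathrm{opt}/(RH)$. With probability at least $0.98$, we have $\|\mathcal X-P^0\mathcal X\|^2\le200N\,\mathrm{opt}$ and*
$$
\big|\|x_\perp\|^2-\|\mathcal X^\circ_\perp\|^2\big|\le\eta,\qquad\|Z_n(\mathcal X^\circ)\|_2^2\le\|Z_n(x)\|_2^2+\eta .
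$$
*These inequalities hold simultaneously for all $n$ and all factors whose ranges contain the initial ranges and satisfy $\prod_n(1+k_n)\le K$.*

*Proof.* Put $\omega_0=\|\mathcal X-P^0\mathcal X\|^2$. By (F3) and Markov's inequality, $\omega_0\le200N\,\mathrm{opt}$ with probability at least $0.99$. Condition on the initial factors, and set
$$
Y_B=(I-P_B^0)X^{(B)},\qquad\Delta_B=Y_B(\Omega_B\Omega_B^\top-I)Y_B^\top .
$$
Since $\|Y_B\|^2\le\omega_0$, Gaussian fourth moments give
$$
\mathbb E\|\Delta_B\|^2=\frac{\|Y_B\|^4+\|Y_B^\top Y_B\|^2}\ell\le\frac{2\omega_0^2}\ell,\qquad\mathbb E(\operatorname{tr}\Delta_B)^2\le\frac{2\omega_0^2}\ell .
$$
Hence $\eta'=\sum_B\mu_B(|\operatorname{tr}\Delta_B|+\sqrt K\|\Delta_B\|)$ has mean at most $3\omega_0\sqrt{K/\ell}$. By the choice of $\ell$, $\eta'\le\eta$ with conditional probability at least $0.99$.

Consider any admissible factors and any unit vector $p\perp\operatorname{range}P_n$. The projectors $I-P_B$ and $pp^\top\otimes P_{B\setminus\{n\}}$ annihilate $\operatorname{range}P_B^0$. Therefore
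$$
\|x_\perp\|^2-\|\mathcal X^\circ_\perp\|^2=\sum_B\mu_B\operatorname{tr}\big((I-P_B)\Delta_B\big),
$$
$$
\|p^\top Z_n(x)\|^2-\|p^\top Z_n(\mathcal X^\circ)\|^2=\sum_{B\ni n}\mu_B\operatorname{tr}\big((pp^\top\otimes P_{B\setminus\{n\}})\Delta_B\big).
$$
Both $P_B$ and $pp^\top\otimes P_{B\setminus\{n\}}$ have rank at most $K$, so both sums are at most $\eta'$ in absolute value. Maximizing over $p$ completes the proof. ∎

### C.2. Reusing One Gaussian Map

Algorithm 4.2 uses the same map $G$ in every iteration, so its factors depend on $G$. The next lemma controls this dependence.

**Lemma C.2.** *Fix $x$ and the initial factors. With probability at least $0.97$ over $G$, at every iteration there is a vector $\alpha\in\mathbb R^w$ such that*
$$
\big\|M_n-[\alpha_1Z_n(x),\dots,\alpha_wZ_n(x)]\big\|_2\le\theta_n\qquad\text{for all }n,
$$
*and, if $x_\perp\ne0$, $\ \tfrac12\sqrt m\le\|\alpha\|\|x_\perp\|\le2\sqrt m$.*

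*Proof.* Changing the basis $u_j$ only rotates $\alpha$, so we may choose a convenient basis. We use throughout that $m\ge1600q^2$ and $q\ge K\ge1+3R+J$.

*Step 1: a Gaussian representation.* Apply Gram–Schmidt to $x$, followed by bases of $V^0,V^1,\dots$, skipping dependent vectors. This gives orthonormal vectors $v_1,v_2,\dots$, at most $q$ in number. Let $u_1,u_2,\dots$ be the Gram–Schmidt vectors of $Gv_1,Gv_2,\dots$. At iteration $t$, the first $w$ of the $v_j$ span $\operatorname{span}(x)+V^t$, and the first $w$ of the $u_j$ span $\operatorname{span}(y)+GV^t$.

The vector $v_j$ is determined by $G^\top u_i$ for $i<j$. Condition on $Gv_i$ and $G^\top u_i$ for $i<j$. By induction and rotation invariance, the block of $G$ that maps $\operatorname{span}(v_{<j})^\perp$ to $\operatorname{span}(u_{<j})^\perp$ is standard Gaussian.

It follows that $G^\top u_j$ has component zero on $v_{<j}$. On $v_j$ its component is a chi variable $\chi_j$ with $m-j+1$ degrees of freedom. On $\operatorname{span}(v_{\le j})^\perp$ it is an independent standard Gaussian. Complete this last component with fresh $\mathcal N(0,1)$ coordinates $\gamma_{ij}$ along $v_i$, $i\le j$, and call the result $g_j$. Then
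$$
G^\top u_j=g_j+b_j,\qquad b_j=\chi_jv_j-\sum_{i\le j}\gamma_{ij}v_i,\qquad\gamma_{ij}=\langle g_j,v_i\rangle.\tag{C.1}
$$
Extend these variables to all $j\le q$ by fresh draws. The conditional law of $(g_j,\chi_j)$ does not depend on the past. Hence $g_1,\dots,g_q$ are independent standard Gaussian vectors in $\mathbb L$, independent of the $\chi_j$.

*Step 2: the signal.* Let $\Gamma$ be the upper triangular $q\times q$ matrix with entries $\chi_j\mathbf 1_{i=j}-\gamma_{ij}$ for $i\le j$. We have $\mathbb E(\chi_j-\sqrt m)^2\le\mathbb E(\chi_j^2-m)^2/m\le3$, so $\mathbb E\|\Gamma-\sqrt mI\|^2\le4q^2$. With probability at least $0.99$, $\|\Gamma-\sqrt mI\|\le20q\le\sqrt m/2$. The singular values of every leading block $\Gamma_w$ then lie in $[\sqrt m/2,2\sqrt m]$.

At any iteration, $b_1,\dots,b_w$ lie in $\operatorname{span}(x_\perp)\oplus V$, and $Z_n$ vanishes on $V$. Hence $Z_n(b_j)=\alpha_jZ_n(x)$ with $\alpha_j=\langle b_j,x_\perp\rangle/\|x_\perp\|^2$. Take $\alpha=0$ if $x_\perp=0$. Otherwise, $\|x_\perp\|\alpha$ equals $\Gamma_w^\top$ applied to the coordinate vector of $x_\perp/\|x_\perp\|$ in the basis $v_1,\dots,v_w$. This gives the bounds on $\|\alpha\|$.

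It remains to bound the spectral norm of $[Z_n(g_1),\dots,Z_n(g_q)]$ at every iteration.

*Step 3: the subspaces examined.* Define
$$
C_n^t=\bigoplus_{B\ni n}\operatorname{range}(P^t_{B\setminus\{n\}})\otimes\mathbb R^\ell,\qquad W^t=V^t\oplus\bigoplus_n\operatorname{range}(I-P_n^t)\otimes C_n^t\ \subseteq\ \mathbb L .
$$
The columns of $Z_n$ at iteration $t$ are indexed by an orthonormal basis of $C_n^t$. These bases are nested in $t$ and have at most $q$ elements. With $C_n^{-1}=0$ and $W^{-1}=V^0$, there is an orthogonal decomposition
$$
W^t=W^{t-1}\oplus E^t,\qquad E^t=\bigoplus_n\operatorname{range}(I-P_n^t)\otimes(C_n^t\ominus C_n^{t-1}).\tag{C.2}
$$
Indeed, $W^t$ is spanned by the tensor products with at most one mode outside the current subspaces. Appending $p$ in one mode adds exactly the products with $p$ in that mode and one other mode outside. After the loop ends, set $E^t=0$.

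Let $\mathcal F_t$ record the $\chi_j$, the states before iteration $t$, and the projections of all $g_j$ on $\operatorname{span}(x)+W^{t-1}$. By (C.1), this information determines the matrices $M_n$ at iteration $t-1$. So it determines $P^t$ and $E^t$. By induction, given $\mathcal F_t$, the components of the $g_j$ orthogonal to $\operatorname{span}(x)+W^{t-1}$ are independent standard Gaussians.

Let $L_t$ be the span of the projection of $x$ on $E^t$. The space $E^t\ominus L_t$ is orthogonal to $\operatorname{span}(x)+W^{t-1}$, so the $g_j$ are conditionally standard Gaussian there. Only the space $L_t$, of dimension at most one, needs separate treatment.

*Step 4: the exceptional directions.* Write $\Pi_A$ for the orthogonal projector onto $A$. Let $A_t$ be the span of the component of $x$ orthogonal to $W^{t-1}$. The space $L_t\oplus A_{t+1}$ is $\mathcal F_t$-measurable, is orthogonal to $W^{t-1}$, and contains $A_t$. The complement of $A_t$ in it has dimension at most one and is orthogonal to $\operatorname{span}(x)+W^{t-1}$. Hence
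$$
\mathbb E\|\Pi_{L_t}g_j\|^2+\mathbb E\|\Pi_{A_{t+1}}g_j\|^2\le\mathbb E\|\Pi_{A_t}g_j\|^2+1 .
$$
The space $A_0$ is fixed, so summing over $0\le t<J$ gives $\sum_t\mathbb E\|\Pi_{L_t}g_j\|^2\le J+1$.

For the analysis only, define $g_j^t$ from $\Pi_{E^t}g_j$ by replacing its component on $L_t$ with an independent standard Gaussian on $L_t$. Then
$$
\mathbb E\sum_{j,t}\|\Pi_{E^t}g_j-g_j^t\|^2\le q(2J+1)\le2q^2 .
$$
With probability at least $0.99$, this sum is at most $(15q)^2$.

*Step 5: the noise.* Given $\mathcal F_t$ and all earlier auxiliary draws, the $g_j^t$ are independent standard Gaussians on $E^t$. By (C.2), each $g_j^t$ is a list of vectors in $\operatorname{range}(I-P_n^t)$, one for each $n$ and each new basis vector of $C_n^t$. Add to each vector an independent standard Gaussian in $\operatorname{range}P_n^t$.

For fixed $n$, arrange the resulting vectors as columns in order of creation. Pad with independent Gaussian columns to obtain $\Xi_n\in\mathbb R^{I_n\times q^2}$. Each batch of columns is standard Gaussian given the past, and its size is determined by the past. So $\Xi_n$ is a standard Gaussian matrix. By (F2), $\|\Xi_n\|_2\le\sqrt{I_n}+2q$ for all $n$, except with probability $Ne^{-q^2/2}\le0.01$.

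At iteration $t$, the matrix $[Z_n(g_1),\dots,Z_n(g_q)]$ is, up to the order of its columns, $I-P_n^t$ times the sum of two matrices. One is a submatrix of $\Xi_n$. The other has Frobenius norm at most $15q$, by Step 4. Its spectral norm is therefore at most $\sqrt{I_n}+17q\le\theta_n$. The three failure probabilities sum to at most $0.03$. ∎

## Appendix D. Facts Quoted from the Literature

**(F1)** [12] Let $\sqrt m\,\Psi$ be standard Gaussian with $m$ rows, and let $g$ be a standard Gaussian vector. For a set $\mathsf T$ in the ball of radius 2 about the origin, with probability at least $1-2e^{-u}$,
$$
\sup_{z\in\mathsf T}\big|\|\Psi z\|-\|z\|\big|\le\frac C{\sqrt m}\Big(\mathbb E\sup_{z\in\mathsf T}|\langle g,z\rangle|+\sqrt u\Big).
$$

**(F2)** A standard Gaussian $a\times b$ matrix has spectral norm above $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$ [7]. We also use two classical tail bounds. First, $\mathbb P(\chi_m^2\le tm)\le(et)^{m/2}$. Second, a coordinate of a uniform unit vector in $\mathbb R^k$ is at least $t\in[0,1)$ with probability at most $e^{-kt^2/2}$.

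**(F3)** [18, section 5.1] If $P_n^0$ projects onto the range of a Gaussian factor sketch with $2r_n+1$ columns, then $\mathbb E\|\mathcal X-P^0\mathcal X\|^2\le2N\,\mathrm{opt}$.

**(F4)** [18, Appendix B] If $G_1\in\mathbb R^{s\times k}$ and $G_2$ are independent standard Gaussian matrices with $s>k+1$ rows, then $\mathbb E\|G_1^\dagger G_2b\|^2=\frac k{s-k-1}\|b\|^2$ for fixed $b$. We apply this to the restrictions of $\Phi$ to the range and kernel of $P$.

**(F5)** [21] Consider $p\ge w$ real polynomials of degree at most $g$ in $w$ variables. The set where none vanishes has at most $2(4egp/w)^w$ connected components.

**(F6)** Suppose every ball of radius $\varrho$ contains the random vector $T$ with probability at most $e^{-L}$. Then an estimator based on $y$ is within $\varrho$ of $T$ with probability at most $(\mathrm I(T;y)+\log2)/L$, where $\mathrm I$ is mutual information. This form of Fano's inequality (compare [8]) is the data processing inequality for the indicator of success, under the joint law and the product of the marginals.
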